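# A coherence barrier for isotropic sampling: dimension and resolution in Fourier–wavelet compressed sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how many discrete Fourier samples an isotropic random scheme needs to recover $s$-sparse Haar expansions by $\ell^1$ minimization in dimension $d\ge3$. Isotropic schemes include multilevel schemes whose density is radially nonincreasing or constant on dyadic shells. For three-dimensional images with $N$ voxels the answer is $\min\{s^{3/2},s^{3/4}N^{1/4}\}$, rather than $s$. The lower bound holds for one fixed signal without noise, and it applies to every decoder with the usual uniform stability guarantee. For periodic Daubechies wavelets, isotropic sampling is near-optimal at all sparsities and resolutions exactly when the Fourier decay exponent is at least $d/2$. For a three-dimensional test image with planar edges, we also show that Haar $\ell^1$ minimization from $m$ isotropic samples has best error $m^{-2/9}$, up to logarithms, however the resolution is chosen.**

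## I. Introduction

In this paper we measure how much of the coherence barrier survives multilevel sampling in its usual form. Adcock, Hansen, Poon and Roman [1], [2] explained variable density sampling in Magnetic Resonance Imaging (MRI) through asymptotic incoherence and asymptotic sparsity. Their work suggests that a number of samples comparable to the sparsity should suffice, with a benefit that grows with the resolution. It leaves the ordering of the frequencies free. The customary choice orders them by distance from the origin, which leads to what we call *isotropic* schemes (Definition 1).

We consider noiseless discrete Fourier samples of a $d$-dimensional image with $N$ voxels, and separable periodic Daubechies wavelets. For Haar wavelets and $d\ge3$, we prove that

$$
s\cdot\min\{N/s,\ s^2\}^{\frac{d-2}{2d-2}} \tag{1}
$$

isotropic samples are necessary and sufficient, up to logarithms, to recover $s$-sparse vectors by $\ell^1$ minimization. The same holds for uniformly stable recovery by an arbitrary decoder. The analysis has two further consequences:

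(i) There is an exact smoothness threshold. Isotropic sampling achieves $s\operatorname{polylog}N$ samples for all $s$ and $N$ if and only if the wavelet's Fourier decay exponent is at least $d/2$. This requires three vanishing moments when $d=3$, and five when $d=4$.

(ii) Resolution enhancement has a ceiling. Extend the one-dimensional test image of [1] to three dimensions, and reconstruct it by Haar $\ell^1$ minimization. Up to logarithms, the best error from $m$ isotropic samples is $m^{-2/9}$, whereas a non-isotropic density attains $m^{-1/4}$.

Sufficient conditions for variable density sampling have been refined repeatedly, notably in [3]–[5]. The closest works to ours are [6] and [7]. Jones, Adcock and Hansen [6] found that rough wavelets are unusually coherent along the frequency axes when $d\ge3$. They showed that radial orderings optimize the decay of coherence only for sufficiently smooth wavelets. Adcock, Dexter and Xu [7] showed that radial densities make their sufficient condition for total variation minimization grow polynomially with the resolution when $d\ge3$.

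The role of the axes and of smoothness is therefore known. However, those results concern coherence and sufficient conditions, and do not prove that recovery fails. For Haar wavelets with $d=3$, the local coherence theory leaves the isotropic sample complexity between $s$ and $sN^{1/3}$, up to logarithms. Formula (1) improves both ends. We know of no earlier lower bound for this problem that exceeds $s$ by a power.

Our lower bound replaces fine wavelets by coarse ones with the same samples and a smaller $\ell^1$ norm. It isolates frequencies in residue classes, a device familiar from sparse Fourier transforms [8]. The upper bound combines a concentration theorem from [9] with an oblique projection, as in consistent reconstruction [10], and with the removal of rare coherent rows, in the spirit of [11].

## II. Background

### A. Compressed sensing

Let $n=2^J$ and $N=n^d$. Write

$$
Q_j=\mathbb Z^d\cap(-2^{j-1},2^{j-1}]^d,\qquad S_j=Q_j\setminus Q_{j-1},\qquad \langle\omega\rangle=\max\{1,\|\omega\|_\infty\}.
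$$

Each $Q_j$ is a complete set of residues modulo $2^j$. The frequency set $Q_J$ consists of $0$ and the *dyadic shells* $S_1,\dots,S_J$.

Let $U=\mathrm{DFT}\cdot\mathrm{DWT}^{-1}$, a unitary matrix, and let $P_\Omega$ be the coordinate projection onto $\Omega\subseteq Q_J$. A coefficient vector $x$ is reconstructed by solving

$$
\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to}\quad P_\Omega Uz=P_\Omega Ux. \tag{2}
$$

Let $\sigma_s(x)$ be the $\ell^1$ distance from $x$ to the $s$-sparse vectors. We call a decoder $\Delta$ *$(s,A)$-stable* if it satisfies the standard estimate [12]

$$
\|x-\Delta(P_\Omega Ux)\|_2\le A\,\sigma_s(x)/\sqrt s\qquad\text{for all }x\in\mathbb C^N. \tag{3}
$$

### B. The Fourier–wavelet matrix

Put $e(\theta)=\exp(-2\pi\mathrm i\theta)$. The Daubechies filter with $p$ vanishing moments [13] is a real polynomial $H$ of degree $2p-1$ in $e(\theta)$, with $H(0)=1$ and

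$$
|H(\theta)|^2=\cos^{2p}(\pi\theta)\,\mathcal P(\sin^2\pi\theta),\qquad \mathcal P(y)=\sum_{i<p}\binom{p-1+i}{i}y^i.
$$

It satisfies $|H(\theta)|^2+|H(\theta+\frac12)|^2=1$. The Haar case is $p=1$. Unless indicated otherwise, constants depend only on $d$ and $p$.

Set $H_0=H$, $H_1(\theta)=e(\theta)\overline{H(\theta+\frac12)}$, and

$$
\phi_k(\omega)=\prod_{i=1}^d\prod_{j=k+1}^JH(\omega_i/2^j),\qquad 0\le k\le J.
$$

The column of $U$ of level $0$ is $\phi_0$. The columns of level $k\ge1$ are

$$
2^{-(k-1)d/2}\,\phi_k(\omega)\,e(\omega\cdot t/2^{k-1})\prod_{i=1}^dH_{\eta_i}(\omega_i/2^k), \tag{4}
$$

where $\eta\in\{0,1\}^d\setminus\{0\}$ and $t\in\{0,\dots,2^{k-1}-1\}^d$.

The sum of $|\phi_k|^2$ over any residue class modulo $2^k$ in $Q_J$ is $1$. The $2^{kd}$ columns of level at most $k$ span the space $V_k$ of products $\phi_kc$, with $c$ periodic modulo $2^k$. Writing $\|c\|$ for the $\ell^2$ norm over one period, we therefore have

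$$
\|\phi_kc\|_2=\|c\|,\qquad \|U^*(\phi_kc)\|_1\le2^{kd/2}\|c\|. \tag{5}
$$

The *Fourier decay exponent* is $\alpha=-\log_2|H(1/3)|$. It increases with $p$:

| $p$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\alpha$ | 1 | 1.339 | 1.636 | 1.913 | 2.177 |

### C. Local coherence

Let $\mu(\omega)=\max_i|U_{\omega i}|^2$. Sampling with density proportional to a majorant $\nu\ge\mu$ makes (2) stable with $O(s\|\nu\|_1\log^3N)$ samples; see [3] and [9, Thm. 2.10]. By (4) and (5), $\sum_\omega\mu(\omega)\le2^d(J+1)$. Thus a density adapted to $\mu$ needs only $O(s\log^4N)$ samples in every dimension.

For Haar wavelets, however, $\mu(w,0,\dots,0)\gtrsim w^{-2}$ for odd $w$. A radially nonincreasing majorant then has $\|\nu\|_1\gtrsim n^{d-2}$. This is the source of the bound $sN^{1/3}$ mentioned above.

## III. Key concepts

### A. Isotropic sampling

**Definition 1.** *Let $m\ge1$ and $q(\omega)=m\langle\omega\rangle^{-d}$. A random set $\Omega\subseteq Q_J$ is $m$-isotropic if, for all $\omega\ne\omega'$,*

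$$
\mathbb P(\omega\in\Omega)\le q(\omega),\qquad \mathbb P(\omega,\omega'\in\Omega)\le q(\omega)q(\omega').
$$

A multilevel scheme [1] chooses, independently in each level, a uniformly random subset of prescribed size. If it takes $m$ samples in total, it is $Cm$-isotropic in either of the following cases:

(i) The levels are $\{0\}$ and the dyadic shells, with any allocation of samples.

(ii) The frequencies are ordered by a fixed norm, and the sampling fractions are nonincreasing. The number and sizes of the levels are arbitrary, and $C$ depends on the norm.

In (i) we use $|S_j|\asymp\langle\omega\rangle^d$ for $\omega\in S_j$. In (ii), at least $c\langle\omega\rangle^d$ frequencies are at least as likely to be sampled as $\omega$. The condition on pairs holds because sampling without replacement is negatively correlated. Independent draws from a radially nonincreasing density are covered in the same way.

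### B. Aliases

**Definition 2.** *The alias ratio of $x\ne0$ is*

$$
\vartheta_\Omega(x)=\min\{\|z\|_1:P_\Omega Uz=P_\Omega Ux\}\,/\,\|x\|_1.
$$

Thus $x$ solves (2) exactly when $\vartheta_\Omega(x)=1$.

A small alias ratio also obstructs other decoders. Suppose that $x$ is $s$-sparse, that $z$ has the same samples, and that (3) holds. The decoder returns $x$ from these samples. Applying (3) to $z$ gives

$$
\|x\|_1-\|z\|_1\le\sqrt s\,\|x-z\|_2\le A\|z\|_1.
$$

Hence an $(s,A)$-stable decoder can exist only if

$$
\vartheta_\Omega(x)\ge(1+A)^{-1}. \tag{6}
$$

## IV. Main results

For $d>2\alpha$ and $\beta\in\{d-1,d\}$, define

$$
\rho_\beta=\min\big\{(N/s)^{1/(2d-2\alpha)},\ s^{1/\beta}\big\},\qquad m_\beta=s\,\rho_\beta^{\,d-2\alpha}.
$$

**Theorem 3.** *Let $d>2\alpha$ and $2\le s\le N$. Put $\beta=d-1$ for Haar wavelets and $\beta=d$ otherwise. There is an $s$-sparse vector $x\neq0$, supported in the finest level, such that for every $m\ge1$ and every $m$-isotropic $\Omega$,*

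$$
\mathbb E\,\vartheta_\Omega(x)\le\delta:=C\log^C(2s)\,\sqrt{m/m_\beta}.
$$

*In particular, $x$ solves (2) with probability at most $\delta$, and an $(s,A)$-stable decoder exists with probability at most $(1+A)\delta$.*

**Theorem 4.** *Let $2\le s\le N$ and $0<\epsilon<1$. Put $\bar m=m_{d-1}$ if $d>2\alpha$, and $\bar m=s$ otherwise. Let $\Omega$ be the multilevel scheme that takes the frequency $0$ and $\min\{|S_j|,M\}$ frequencies from each $S_j$, where*

$$
M\ge C\,\bar m\,\big(\log^3N+\log\epsilon^{-1}\big).
$$

*With probability at least $1-\epsilon$, for all $x\in\mathbb C^N$, every minimizer $\xi$ of (2) satisfies*

$$
\|\xi-x\|_1\le4\sigma_s(x),\qquad \|\xi-x\|_2\le\sigma_s(x)/\sqrt s.
$$

### A. Discussion

For fixed $\epsilon$, Theorem 4 uses $O(\bar m\log^4N)$ samples. We note the following:

(i) For Haar wavelets the theorems match, up to logarithms, for all $s$, $N$ and $d\ge3$. This gives (1).

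(ii) For $p\ge2$ and $d>2\alpha$ they match when $N\le s^{3-2\alpha/d}$. This range contains $s=N^{1-1/d}$, the sparsity associated with edges along hypersurfaces. For larger $N$ a gap between $m_d$ and $m_{d-1}$ remains.

(iii) If $d>2\alpha$ and $N\asymp s^2$, then $m_d/s$ grows as a positive power of $N$. Hence $d\le2\alpha$ is the exact condition for near-linear isotropic sampling. Its sufficiency also follows from local coherence, and its necessity is the new part.

(iv) The vector in Theorem 3 is chosen before the sampling scheme and has no coarse coefficients. Knowing its sparsity in levels therefore does not help to design an isotropic scheme for (2). The assertion about other decoders concerns the uniform guarantee (3), and does not exclude decoders tailored to a smaller signal class.

## V. Resolution dependence

For Haar wavelets and $d=3$, the number of samples needed per nonzero coefficient grows like $(N/s)^{1/4}$ until $N=s^3$, up to logarithms. The same loss occurs for an ordinary image.

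For $f\in L^2([0,1]^3)$, let $x$ consist of its first $N$ Haar coefficients. Then $Ux$ is the normalized DFT of its voxel averages. Write $f_\xi$ for the Haar expansion with coefficients $\xi$.

**Theorem 5.** *Let $d=3$, $p=1$ and $0<\epsilon<1$.*

*(a) Let $f(t)=\exp(-t_1)\chi_{[0.2,0.8]}(t_1)$. For every $N$, every $m\ge2$ and every $m$-isotropic $\Omega$, with probability at least $1-\epsilon$ all minimizers $\xi$ of (2) satisfy*

$$
\|f-f_\xi\|_{L^2}\ge c_\epsilon\,m^{-2/9}(\log m)^{-1/3}.
$$

*(b) For all sufficiently large $m$, there are a resolution $N$ and a multilevel scheme on the dyadic shells, with at most $m$ samples, such that the following holds with probability at least $1-\epsilon$. For every bounded $f$ of bounded variation, all minimizers satisfy*

$$
\|f-f_\xi\|_{L^2}\le C_{f,\epsilon}\,m^{-2/9}(\log m)^{8/9}.
$$

The function in (a) is the test image of [1, Sec. V], made constant in two further variables. Truncating its Fourier series to the lowest $m$ frequencies gives error of order $m^{-1/6}$. The proof of (b), with the adapted density of Section II-C, gives $O(m^{-1/4}\log m)$. Isotropic sampling thus improves on Fourier truncation, but by a smaller power than adapted sampling does.

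## VI. Proofs

### A. Filter estimates

**Lemma 6.** *Uniformly in $J$, for $\omega\in Q_J$, $0\le k\le J$, $1\le j\le J$ and every residue $\nu$,*

$$
|\phi_k(\omega)|\lesssim\min\{1,(2^k/\langle\omega\rangle)^\alpha\}, \tag{7}
$$

$$
\sum_{\omega\in S_j,\ \omega\equiv\nu\ (2^k)}|\phi_k(\omega)|^2\lesssim2^{-(2\alpha-1)(j-k)}. \tag{8}
$$

*Moreover, $|\phi_k|\gtrsim1$ on $Q_k$.*

*Proof.* We use the Cohen–Conze inequalities [13, Sec. 7.1]:

$$
\mathcal P(y)\le\mathcal P(\tfrac34)\ \text{ on }[0,\tfrac34],\qquad \mathcal P(y)\mathcal P(4y(1-y))\le\mathcal P(\tfrac34)^2\ \text{ on }[\tfrac34,1].
$$

Let $b_k(w)=\prod_{j=k+1}^J|H(w/2^j)|\le1$. If $2^k\le|w|\le n/2$, choose $u$ with $2^{u-2}<|w|\le2^{u-1}$, and discard the factors with $j>u$. We have

$$
\prod_{j=k+1}^{u}|\cos(\pi w/2^j)|=\frac{|\sin(\pi w/2^k)|}{2^{u-k}|\sin(\pi w/2^{u})|}\lesssim2^{k-u}.
$$

The numbers $y_j=\sin^2(\pi w/2^j)$ satisfy $y_{j-1}=4y_j(1-y_j)$. Descend from $j=u$, pairing each unpaired $y_j>3/4$ with $y_{j-1}$. This gives $\prod_{j=k+1}^u\mathcal P(y_j)\le\mathcal P(1)\mathcal P(3/4)^{u-k}$. Since $4^{-\alpha}=4^{-p}\mathcal P(3/4)$, we obtain $b_k(w)\lesssim(2^k/|w|)^\alpha$, and hence (7).

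Estimate (8) is trivial for $k\ge j$. Otherwise, some coordinate of $\omega\in S_j$ has modulus at least $2^{j-2}$. That coordinate takes $O(2^{j-k})$ values in the class, each contributing $O(2^{-2\alpha(j-k)})$. The sum over every other coordinate is at most $1$.

Finally, for $|w|\le2^{k-1}$ we have $b_k(w)\ge\prod_{j>k}\cos^p(\pi w/2^j)\ge(2/\pi)^p$. ∎

### B. Constructing aliases

Fix $2\le r\le J$, and put $R=2^r$ and $\kappa=J-r$. If a sample is alone in its class modulo $2^k$, an element of $V_k$ can match it without affecting any other sample. The difficult samples are those that remain congruent to a low frequency over many levels. We suppress them with a polynomial that has few terms.

Let $\tau=(d+2)/(d+1)$. Let $\mathcal A$ consist of $0$, $r-1$, and all integers $\lceil\tau^i\rceil\le r-1$ with $i\ge0$. Then $|\mathcal A|\lesssim\log r$. Every integer $a\in[0,r-1]$ has some $a'\in\mathcal A$ with

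$$
0\le a-a'\le a/(d+2). \tag{9}
$$

Define

$$
\Lambda(\theta)=\prod_{a\in\mathcal A}\Big(\frac{1-e(2^{r-1-a}\theta)}2\Big)^d,\qquad \Lambda_\omega=\Lambda(2\omega_1/n),
$$

so that $|\Lambda_\omega|=\prod_{a\in\mathcal A}|\sin(\pi\omega_1/2^{\kappa+a})|^d$.

**Lemma 7.** *Let $\Omega$ be $m$-isotropic with $m\le4^dN/R^d$. Let $y(\omega)=\phi_\kappa(\omega)\Lambda_\omega^2\,g(\omega)$, with $g$ deterministic. There is a vector $z$, depending on $\Omega$, such that $P_\Omega Uz=P_\Omega y$ and*

$$
\mathbb E\|z\|_1\lesssim r^{3/2}(m/R^d)^{1/2}\|g\|_2.
$$

*Proof.* For $k\ge\kappa$, put $\pi_k(\omega)=\prod_i\prod_{j=\kappa+1}^kH(\omega_i/2^j)$. Then $\phi_\kappa=\phi_k\pi_k$. We first prove two pointwise bounds. The factor of $\Lambda$ with $a=r-1$ gives

$$
|\Lambda_\omega|^2q(\omega)\lesssim m/N. \tag{10}
$$

Next let $\kappa\le k<J$, and let $\omega'\in Q_k$ be the residue of $\omega$ modulo $2^k$. We claim that

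$$
|\Lambda_\omega|^2|\pi_k(\omega)|^2\big(2^k/\langle\omega'\rangle\big)^d\lesssim1. \tag{11}
$$

Write $k=\kappa+a$ and $\langle\omega'\rangle=2^{\kappa+b}$, where $b\le a$ is real. By periodicity and (7) at side length $2^k$,

$$
|\pi_k(\omega)|^2=|\pi_k(\omega')|^2\lesssim\min\{1,4^{-b}\}.
$$

This proves (11) if $d(a-b)\le2b$. Otherwise $a-b>2a/(d+2)$, so the number $a'$ in (9) satisfies $a'-b\ge(a-b)/2$. Since $2^{\kappa+a'}$ divides $2^k$,

$$
|\Lambda_\omega|^2\le|\sin(\pi\omega_1'/2^{\kappa+a'})|^{2d}\lesssim2^{-2d(a'-b)}\le2^{-d(a-b)}.
$$

This proves (11) in the remaining case.

For $\omega\in\Omega$, let $k(\omega)$ be the least $k\ge\kappa$ such that no other sample is congruent to $\omega$ modulo $2^k$. Then $k(\omega)\le J$. Let $c_k$ be the $2^k$-periodic function equal to $\pi_k(\omega)\Lambda_\omega^2g(\omega)$ on the class of each sample with $k(\omega)=k$, and zero elsewhere. The vector

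$$
z=U^*\sum_{k=\kappa}^J\phi_kc_k
$$

satisfies $P_\Omega Uz=P_\Omega y$. By (10),

$$
\mathbb E\,2^{\kappa d}\|c_\kappa\|^2\lesssim(m/R^d)\|g\|_2^2.
$$

If $k(\omega)=k+1>\kappa$, another sample lies in the class of $\omega$ modulo $2^k$. This class consists of $\omega'$ and at most $2^{(j-k)d}$ points of each $S_j$ with $j>k$. Definition 1 therefore gives

$$
\mathbb P\big(\omega\in\Omega,\ k(\omega)=k+1\big)\lesssim q(\omega)\,m\big(\langle\omega'\rangle^{-d}+r2^{-kd}\big)\lesssim q(\omega)\,rm\langle\omega'\rangle^{-d}.
$$

Using $|\pi_{k+1}|\le|\pi_k|$, (10) and (11), we obtain

$$
\mathbb E\,2^{(k+1)d}\|c_{k+1}\|^2\lesssim rm\cdot\frac mN\|g\|_2^2\lesssim r\,\frac m{R^d}\|g\|_2^2.
$$

Now apply (5) and Jensen's inequality to each of the $r+1$ terms of $z$. ∎

### C. Proof of Theorem 3

Let $L=C_1\log^{C_1}(2s)$ with $C_1$ large, and put $s'=s/L$. If $s'<4^d$, then $s$ and $m_\beta\le s^2$ are bounded by constants, and the theorem follows from $\vartheta_\Omega\le1$. So assume $s'\ge4^d$.

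Let $R=2^r$ be the largest power of two not exceeding $\max\{4,\rho_\beta/L\}$. Since $1\le\rho_\beta\le n$,

$$
\frac{\rho_\beta}{2L}\le R\le4\rho_\beta,\qquad R^\beta\le s',\qquad \max\{R,(s')^{1/d}\}\le nL^{-1/d}. \tag{12}
$$

In particular $r\le\log_2s$.

*The signal.* If $s'\ge R^d$, let $T$ be the integer cube with a corner at $0$ and $\lfloor(s')^{1/d}\rfloor$ points per side. Otherwise we are in the Haar case, and we take

$$
T=\{0,\dots,\lfloor s'/R^{d-1}\rfloor-1\}\times\{0,\dots,R-1\}^{d-1}.
$$

In both cases $|T|\asymp s'$. Put $\theta^*=(1/3,0,\dots,0)$, and define trigonometric polynomials by

$$
Y(2\theta)=H(\theta)H(\theta+\tfrac12),\qquad F(\theta)=\prod_{j=0}^{r-2}H(2^j\theta),\qquad G(\theta)=\sum_{t\in T}e\big(t\cdot(\theta-\theta^*)\big),
$$

$$
X(\theta)=Y(\theta_1)\,\Lambda(\theta_1)^2\,G(\theta)\prod_{i=1}^dF(\theta_i)=\sum_tx_t\,e(t\cdot\theta).
$$

The degree of $X$ in each variable is $O(R+(s')^{1/d})$. By (12), this is below $n/2$ for large $C_1$. We may therefore use the $x_t$ as the coefficients of the columns (4) with $k=J$ and $\eta=(1,0,\dots,0)$. All other entries of $x$ are zero.

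*Its sparsity.* If $s'\ge R^d$, the degree bound shows that $x$ has $O(s')$ nonzero entries. In the Haar case,

$$
Y(\theta)=\tfrac14(1-e(\theta)),\qquad (1-e(\theta))F(\theta)=2^{1-r}\big(1-e(2^{r-1}\theta)\big).
$$

Thus $Y\Lambda^2F$ is a product of $2d|\mathcal A|+1$ binomials and has at most $r^C$ terms. For the second choice of $T$, the vector $x$ therefore has $O(r^Cs')$ nonzero entries. In both cases $x$ is $s$-sparse for large $C_1$.

*Its norm.* Doubling interchanges $1/3$ and $2/3$ modulo $1$. Hence

$$
|F(1/3)|=2^{-\alpha(r-1)},\qquad |\Lambda(1/3)|=(\sqrt3/2)^{d|\mathcal A|}\ge r^{-C}.
$$

Also $F(0)=1$ and $Y(1/3)=H(1/6)H(2/3)\ne0$. Consequently

$$
\|x\|_1\ge|X(\theta^*)|\gtrsim r^{-C}R^{-\alpha}|T|. \tag{13}
$$

*Its alias.* We have $\phi_\kappa(\omega)=\prod_iH(\omega_i/n)F(2\omega_i/n)$. By (4), $Ux=\phi_\kappa\Lambda_\omega^2g$, where

$$
g(\omega)=(2/n)^{d/2}H_1(\omega_1/n)\,H(\omega_1/n+\tfrac12)\,G(2\omega/n).
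$$

Parseval's identity gives $\|g\|_2^2\le2^d|T|$.

The theorem is trivial for $m>m_\beta$. For $m\le m_\beta$ we have $m\le N/\rho_\beta^d\le4^dN/R^d$, so Lemma 7 applies. With (13) and (12), it gives

$$
\mathbb E\,\vartheta_\Omega(x)\lesssim r^C\Big(\frac{m}{s'R^{d-2\alpha}}\Big)^{1/2}\le r^C(2L)^{d/2}\Big(\frac m{m_\beta}\Big)^{1/2}.
$$

The probability bounds follow from Markov's inequality and (6). ∎

### D. Proof of Theorem 4

We use the following result [9, Thm. 1.1]. There are absolute constants $\delta_0,c_0,c_1>0$ with this property. Let $X_1,\dots,X_{M'}$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le\Gamma$. Let $\mathcal T\subseteq\{u:\|u\|_1\le\sqrt t\}$, let $0<\delta<\delta_0$, and suppose that

$$
M'\ge c_0\Gamma^2\delta^{-2}t\log(\mathrm eN)\log^2(t\Gamma^2/\delta).
$$

Then, with probability at least $1-2\exp(-\delta^2M'/(t\Gamma^2))$,

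$$
\sup_{u\in\mathcal T}\Big|\frac1{M'}\sum_i|\langle u,X_i\rangle|^2-\mathbb E|\langle u,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{u\in\mathcal T}\mathbb E|\langle u,X\rangle|^2\Big). \tag{14}
$$

**Lemma 8.** *Let $1\le\lambda\le N$, and let $B$ be an $N\times N$ matrix with $|B_{\omega i}|^2\lesssim\lambda2^{-jd}$ for $\omega\in S_j$. Suppose that every $u\in\mathcal T$ satisfies*

$$
\|u\|_1\le4\sqrt s,\qquad (Bu)(0)=0,\qquad \tfrac12\le\|Bu\|_2\le1.
$$

*Draw $\Omega$ as in Theorem 4, with $M\ge Cs\lambda(\log^3N+\log\epsilon^{-1})$. Then, with probability at least $1-\epsilon$, $P_\Omega Bu\ne0$ for all $u\in\mathcal T$.*

*Proof.* Draw $M'=\lfloor JM/2\rfloor$ independent frequencies, each by choosing a uniform shell $S_j$ and then a uniform $\omega\in S_j$. Let $X$ be the conjugate of row $\omega$ of $B$, multiplied by $\sqrt{J|S_j|}$. Then $\mathbb E|\langle u,X\rangle|^2=\|Bu\|_2^2$, and we may take $\Gamma^2\asymp J\lambda$.

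Apply (14) with $t=16s$ and a constant $\delta<1/(8c_1)$. With probability at least $1-\epsilon/2$, no $Bu$ with $u\in\mathcal T$ vanishes at all the draws.

By Chernoff's inequality, the probability that some shell receives more than $M$ draws is at most $J\exp(-M/6)\le\epsilon/2$. List the distinct draws in each shell in order of appearance, followed by its remaining points in random order. By symmetry, these lists are independent uniform permutations. Their first $\min\{|S_j|,M\}$ entries, together with $0$, have the law of $\Omega$. Outside the exceptional event they contain every draw. ∎

Put $\lambda=\bar m/s$. It suffices to prove that

$$
\|h\|_1\ge4\sqrt s\,\|h\|_2\qquad\text{whenever }P_\Omega Uh=0. \tag{15}
$$

Indeed, for $h=\xi-x$, minimality gives $\|h\|_1\le2\sqrt s\|h\|_2+2\sigma_s(x)$. Together with (15), this yields both error bounds. There are two cases.

*Case 1: either $d\le2\alpha$, or $d>2\alpha$ and $\lambda=(N/s)^{(d-2\alpha)/(2d-2\alpha)}$.* Let $\kappa$ be maximal with $2^{\kappa d}\le s\lambda$. Then $\kappa\le J$, $Q_\kappa\subseteq\Omega$ and $(n/2^\kappa)^{d-2\alpha}\lesssim\lambda$. Define

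$$
(\Pi y)(\omega)=\frac{\phi_\kappa(\omega)}{\phi_\kappa(\omega')}\,y(\omega'),\qquad B=(I-\Pi)U,
$$

where $\omega'\in Q_\kappa$ is the residue of $\omega$. The denominator is bounded below by Lemma 6.

The operator $\Pi$ fixes $V_\kappa$, so the columns of $B$ of level at most $\kappa$ vanish. For a column of level $k>\kappa$, (4) and (7) give

$$
|B_{\omega i}|^2\lesssim2^{-kd}|\phi_k(\omega)|^2+2^{-\kappa d}|\phi_\kappa(\omega)|^2\lesssim\frac{\max\{1,(n/2^\kappa)^{d-2\alpha}\}}{\langle\omega\rangle^{d}}\lesssim\frac{\lambda}{\langle\omega\rangle^{d}}.
$$

Let $\mathcal T$ consist of the unit vectors $u$ with $\|u\|_1\le4\sqrt s$ and $P_{Q_\kappa}Uu=0$. On this set $Bu=Uu$. A normalized counterexample to (15) would belong to $\mathcal T$, and Lemma 8 excludes it.

*Case 2: $d>2\alpha$ and $\lambda=s^{(d-2\alpha)/(d-1)}$.* For a large constant $A_0$, let

$$
Z_j=\{\omega\in S_j:\ 2^{(j-k)d}|\phi_k(\omega)|^2>A_0\lambda\text{ for some }k\},\qquad Z=\bigcup_jZ_j.
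$$

By (7), only levels $k<j$ with $2^{j-k}\gtrsim(A_0\lambda)^{1/(d-2\alpha)}$ contribute. By (8) and Markov's inequality, each contributes $O(2^{jd}2^{-(2\alpha-1)(j-k)}/(A_0\lambda))$ points. Summing the geometric series gives

$$
|Z_j|\lesssim2^{jd}(A_0\lambda)^{-(d-1)/(d-2\alpha)}\le2^{jd}/(A_0s).
$$

Let $\mathcal T$ consist of the unit vectors $u$ with $\|u\|_1\le4\sqrt s$ and $(Uu)(0)=0$. Let $u_k$ be the part of $u$ in level $k$, and fix an integer $t\ge1$. For $k<j-t$ use (5), (8) and $\alpha\ge1$. For the other levels use $|U_{\omega i}|\lesssim2^{-kd/2}$. This gives

$$
\|P_{Z_j}Uu\|_2\lesssim\sum_{k<j-t}2^{-(j-k)/2}\|u_k\|_2+(A_0s)^{-1/2}\sum_{k\ge j-t}2^{(j-k)d/2}\|u_k\|_1.
$$

By Young's convolution inequality,

$$
\|P_ZUu\|_2\lesssim2^{-t/2}+2^{td/2}A_0^{-1/2}.
$$

Choose $t$, and then $A_0$, so that $\|P_ZUu\|_2\le1/2$ on $\mathcal T$. Lemma 8 now applies to $B=(I-P_Z)U$, and again gives (15). ∎

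### E. Proof of Theorem 5

*Part (b).* By Poincaré's inequality on dyadic cubes, the level $k$ coefficients of $f$ have $\ell^1$ norm $O_f(2^{k/2})$. Hence $\|x\|_1\lesssim_fn^{1/2}$. The same inequality gives

$$
\|f-f_x\|_{L^2}^2\le2\|f\|_\infty\|f-f_x\|_{L^1}\lesssim_fn^{-1}.
$$

Apply Theorem 4 with $s=n^2$, for which $\bar m=n^{9/4}$. It gives error $O_f(n^{-1/2})$ from $O_\epsilon(n^{9/4}\log^4n)$ samples. Take $n$ as large as the budget $m$ allows.

*Part (a).* Put $K=m^{1/3}$, and let $l$ be the least integer with

$$
2^l\ge C_\epsilon\,m^{4/9}(\log m)^{2/3}, \tag{16}
$$

where $C_\epsilon$ is large. In particular $2^l>2K$.

Let $\psi$ be the normalized univariate Haar wavelet whose support has length $2^{1-l}$ and contains $1/5$. The relative position of $1/5$ in this support is $1/5$, $2/5$, $3/5$ or $4/5$. Since $f$ jumps there and is Lipschitz on either side, we may choose the sign of $\psi$ so that

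$$
a:=\int_{[0,1]^3} f(t)\psi(t_1)\,dt\gtrsim2^{-l/2}.
$$

It suffices to bound the error below by a multiple of $a$. This is immediate if $l>J$, so assume $l\le J$.

Let $v$ be the coefficient vector of $\psi(t_1)$. It has $4^{l-1}$ nonzero entries, each of modulus $2^{1-l}$. Thus $\|v\|_1=2^{l-1}$, and $x=av$ on the support of $v$.

*Step 1: an alias of $v$.* The vector $Uv$ vanishes at $0$ and off the axis $\{(w,0,0)\}$. Let

$$
\Omega^+=\{w:(w,0,0)\in\Omega\}\cup(\mathbb Z\cap[-K,K]).
$$

This set satisfies both inequalities of Definition 1 with $q$ replaced by $q^+(w)=\min\{1,K/|w|\}^3$.

For nonzero $w\in\Omega^+$, let $k(w)\le J$ be the least $k$ for which $w$ is the only element of $\Omega^+$ in its class modulo $2^k$. Because $\Omega^+$ contains $\mathbb Z\cap[-K,K]$, we have $2^{k(w)}>K$ and $2^{k(w)}\nmid w$.

Let $c_k$ equal $(Uv)(w,0,0)/\phi_k(w,0,0)$ on the class of $(w,0,0)$ whenever $k(w)=k$, and zero elsewhere. For Haar wavelets and $w\neq0$,

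$$
b_k(w)=\frac{2^k|\sin(\pi w/2^k)|}{n|\sin(\pi w/n)|},\qquad |(Uv)(w,0,0)|=2^{(1-l)/2}|\sin(\pi w/2^l)|\,b_l(w).
$$

So $c_k$ is well defined, and $\phi_kc_k$ vanishes off the axis. Therefore $z=U^*\sum_k\phi_kc_k$ has the same samples as $v$.

*Step 2: its norm.* We claim that, for every $k$,

$$
\mathbb E\,8^k\|c_k\|^2\lesssim mK2^{-l}. \tag{17}
$$

We may assume $2^k>K$. Put $D=\operatorname{dist}(w,2^k\mathbb Z)$ and $D'=2^{k-1}-D$. A point with $k(w)=k$ contributes to $8^k\|c_k\|^2$ the amount

$$
2^{k+l+1}\frac{\sin^4(\pi w/2^l)}{\sin^2(\pi w/2^k)}\lesssim\frac{2^l\,8^k}{D^2}\min\{1,|w|/2^l\}^4.
$$

By minimality of $k(w)$, some point of $\Omega^+$ is congruent to $w+2^{k-1}$ modulo $2^k$. That class is at distance $D'$ from $0$. Summing $q^+$ over it gives

$$
\mathbb P(w\in\Omega^+,\ k(w)=k)\lesssim q^+(w)\min\{1,K/D'\}^3.
$$

The last factor is $O(m8^{-k})$ when $D\le2^{k-2}$. Also

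$$
q^+(w)\min\{1,|w|/2^l\}^4\lesssim m(2^l+|w|)^{-3}.
$$

We sum the expected contributions over three ranges.

(i) Suppose $D\le\min\{K,2^{k-2}\}$. Isolation forces $|w|=D$. The contribution is at most a constant times

$$
2^lm\sum_{|w|\le K}w^2\,16^{-l}\lesssim mK^38^{-l}\le mK2^{-l}.
$$

(ii) Suppose $K<D\le2^{k-2}$. The contribution is at most a constant times

$$
2^l\sum_w\frac m{(2^l+|w|)^{3}}\cdot\frac m{D^{2}}.
$$

Over such $w$ in any interval of length $2^l$, the sum of $m/D^2$ is $O((1+2^{l-k})K^2)=O(2^lK)$. Summing over these intervals gives $O(mK2^{-l})$.

(iii) Suppose $D>2^{k-2}$, and put $l'=\max\{k,l\}$. Since $|w|>2^{k-2}$, the contribution is at most a constant times

$$
2^l\sum_w\frac m{(2^{l'}+|w|)^{3}}\cdot2^k\min\{1,K/D'\}^3.
$$

The factor $2^k\min\{1,K/D'\}^3$ sums to $O(2^{l'}K)$ over any interval of length $2^{l'}$. The total is $O(mK2^{l-2l'})=O(mK2^{-l})$.

This proves (17).

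With probability at least $1-\epsilon/2$, no sample on the axis has $|w|>\lceil\sqrt{2m/\epsilon}\rceil$. On that event, only levels $k\le k_1=O_\epsilon(\log m)$ occur. Apply (5), (17) and Markov's inequality to the sum over $k\le k_1$. With probability at least $1-\epsilon$,

$$
\|z\|_1\lesssim_\epsilon m^{2/3}2^{-l/2}\log m.
$$

If $C_\epsilon$ in (16) is large enough, this gives $\|z\|_1\le\|v\|_1/10$.

*Step 3: the error.* Let $\xi$ be any minimizer. Let $\gamma$ be the fraction of indices in the support of $v$ at which $|\xi_i-x_i|\le|x_i|/2$. At these indices $\xi_i\neq0$ and $\operatorname{Re}(\xi_i\overline{v_i})\ge|\xi_i||v_i|/2$.

The vector $\xi-t(v-z)$ is feasible for every $t$. The right derivative of its $\ell^1$ norm at $t=0$ is therefore nonnegative, so

$$
0\le\big(-\tfrac12\gamma+(1-\gamma)+\tfrac1{10}\big)\|v\|_1.
$$

Thus $1-\gamma\ge4/15$, and $\|f-f_\xi\|_{L^2}^2\ge\|\xi-x\|_2^2\ge a^2/15$. The choice of $l$ in (16) completes the proof. ∎

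## References

[1] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: asymptotic incoherence and asymptotic sparsity in compressed sensing," short version of arXiv:1302.0561, 2013.

[2] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: a new theory for compressed sensing," *Forum Math. Sigma*, vol. 5, e4, 2017.

[3] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, vol. 23, no. 2, pp. 612–622, 2014.

[4] C. Li and B. Adcock, "Compressed sensing with local structure: uniform recovery guarantees for the sparsity in levels class," arXiv:1601.01988, 2016.

[5] B. Adcock, C. Boyer, and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," arXiv:1806.03789, 2018.

[6] A. Jones, B. Adcock, and A. Hansen, "Analyzing the structure of multidimensional compressed sensing problems through coherence," arXiv:1610.07497, 2016.

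[7] B. Adcock, N. Dexter, and Q. Xu, "Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging," arXiv:2009.08555, 2020.

[8] B. Ghazi, H. Hassanieh, P. Indyk, D. Katabi, E. Price, and L. Shi, "Sample-optimal average-case sparse Fourier transform in two dimensions," arXiv:1303.1209, 2013.

[9] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, pp. 231–269, 2021. Theorem numbers follow arXiv:2005.06994.

[10] M. Unser and A. Aldroubi, "A general sampling theory for nonideal acquisition devices," *IEEE Trans. Signal Process.*, vol. 42, no. 11, pp. 2915–2925, 1994.

[11] E. J. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inform. Theory*, vol. 57, no. 11, pp. 7235–7254, 2011.

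[12] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 211–231, 2009.

[13] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia: SIAM, 1992.
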